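\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{Bounding the risk of learning-to-approve: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy that automatically approves updates to a clinical prediction model needs a guarantee on the risk of what it deploys.
Feng (2020) proposed such a policy, learning-to-approve (L2A), and stated a bound on its expected average risk under bounded drift.
That theorem cannot be proved at full strength, because it is false as stated: we give a counterexample with two time points and IID data.
Under the original hypotheses, we prove a corrected bound by a short argument that uses the arithmetic--geometric mean inequality, Hoeffding's lemma, and one pointwise estimate.
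The original bound follows, for all learning rates, horizons, and batch sizes, whenever an explicit measure of the error in the confidence bounds is at most the squared abstention cost.
A second counterexample shows that this threshold is the best possible up to a factor of four.
\end{abstract}

\section{Introduction}

Prediction models used in medicine can lose accuracy as patient populations and clinical practice change.
Retraining may restore their performance, but each update must be evaluated before it reaches patients.
To automate this evaluation, \citet{Feng2020} introduced learning-to-approve (L2A).\footnote{See also the conference paper \citep{Feng2021}. All of our statements concern the arXiv version of December 2020; we have not compared the two versions.}
L2A screens the proposed models using upper confidence bounds, runs several approval strategies on the models that pass, and combines the strategies with the exponentially weighted average forecaster (EWAF).
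One strategy always abstains, at a known cost $\delta$.
The main theorem of that paper bounds the expected average risk of L2A, and it is used there to select the learning rate.

The classical analysis of the EWAF multiplies together the normalizing constants of the weight updates \citep{Littlestone1994,Freund1997,CesaBianchi2006}.
Related arguments cover abstention, both when it is represented by an expert with constant loss \citep{Kocak2017} and when it is an extra action for the learner \citep{Neu2020}.
In these analyses, the losses lie in a fixed range.
The difficulty with L2A is that screening narrows the range of the risks only with high probability.
The proof in \citet{Feng2020}, which is the only earlier one known to us, applies an exponential moment inequality at each time point with a coefficient that depends on this random range.
It then replaces the coefficient by its mean.
However, the coefficient is correlated with the risk that it multiplies, and we show that the resulting theorem is false without a further condition.

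In this paper, we avoid the random range altogether.
We study a single random variable, the risk of a randomly drawn strategy at a randomly drawn time.
The weight update bounds one exponential moment of this variable, and screening bounds two of its tail probabilities.
One pointwise inequality then bounds its mean.
The argument needs no logarithmic potential, no conditional Jensen step, and no case analysis within each time point.

The ingredients are familiar.
We take the comparison with the abstaining strategy, the use of Hoeffding's lemma for the monitoring noise, and the passage from confidence bounds to current risks from \citet{Feng2020}, and we prove each of them again.
Drawing a random time is the usual online-to-batch device; see \citet{CesaBianchi2004} for such conversions.
We also retain a second-order term that the classical bound discards, in the spirit of the refinements of \citet{CesaBianchi2007}.
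This term pays for the occasional failure of the confidence bounds.

Section~\ref{sec:setup} describes the setting.
Section~\ref{sec:results} states the original bound, its correction, and the counterexamples, and Section~\ref{sec:numbers} compares the bounds numerically.
Complete proofs are in Appendices~\ref{sec:proof} and~\ref{sec:counter}.

\section{The approval process}
\label{sec:setup}

We work in the framework of \citet{Feng2020}.
At each time $t=1,\dots,T$, a developer proposes a model $G_t$ from a class $\mathcal{G}$, the policy decides what to deploy, and monitoring data arrive.

\paragraph{Data and models}
The population $P_t$ and the model $G_t$ may depend on the past.
Let $\mathcal{H}_t$ denote all information just before batch $t$ is drawn, including $P_t$, $G_t$, and the policy's decision.
Given $\mathcal{H}_t$, the batch consists of $n$ IID draws $(X,Y)$ from $P_t$, with empirical distribution $P_{t,n}$.
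The loss $\ell$ takes values in $[0,1]$ and is convex in the prediction.

\paragraph{Abstention and soft approval}
The model $G_0$ always abstains and has loss $\delta\in(0,1]$.
An approval status is a probability vector $\theta=(\theta_0,\dots,\theta_t)$.
It abstains with probability $\theta_0$ and otherwise predicts with the weighted ensemble, so its risk under a distribution $Q$ is
\begin{align*}
L_Q(\theta)=\theta_0\delta+(1-\theta_0)\,\E_Q\,\ell\left(\frac{\sum_{k=1}^t\theta_kG_k(X)}{1-\theta_0},\,Y\right).
\end{align*}
The second term is zero if $\theta_0=1$.
We write $L_Q(G_k)$ when all the weight is on $G_k$.

\paragraph{Drift}
Let $P_0$ be the initial population and $P_{s:t}$ the uniform mixture of $P_s,\dots,P_t$.
\begin{assumption}
\label{as:drift}
For some $V>0$ and window size $W$, almost surely $|L_{P_t}(G)-L_{P_{s:t-1}}(G)|\le V$ for all $G\in\mathcal{G}$, all $t$, and all $s$ with $\max(0,t-W)\le s\le t-1$.
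\end{assumption}

\paragraph{Confidence bounds}
At time $t$, each model $G_k$ with $1\le k\le t$ has an $\mathcal{H}_t$-measurable upper confidence bound $\tilde M_{t,k}$ for its risk under $P_{\tau_{t,k}:t-1}$, where $\max(0,t-W)\le\tau_{t,k}\le t-1$.
We set $\tilde M_{t,0}=\delta$.
The largest amount by which a bound falls short is
\begin{align*}
D_t=\max_{1\le k\le t}\left\{L_{P_{\tau_{t,k}:t-1}}(G_k)-\tilde M_{t,k}\right\}.
\end{align*}
\begin{assumption}
\label{as:ucb}
For some $\alpha_1,\alpha_2\in[0,1]$ and $z\ge0$, we have $\Pr(D_t\ge0)\le\alpha_1$ and $\Pr(D_t\ge z)\le\alpha_2$ for all $t$.
\end{assumption}

\paragraph{Approval strategies}
Fix a margin $\tilde\epsilon\ge0$.
There are $m$ strategies, with $\mathcal{H}_t$-measurable approval statuses $\theta_t^{(0)},\dots,\theta_t^{(m-1)}$.
Strategy $0$ always abstains, and every strategy puts weight only on models that pass the screen $\tilde M_{t,k}\le\delta+\tilde\epsilon$.
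Our upper bounds use nothing else about the strategies.

The counterexamples use members of Feng's own family, which is indexed by $(\eta_1,\eta_2,\eta_3)$.
When $\eta_3=0$, Algorithm~1 of that paper gives
\begin{align}
\theta_{t,k}\ \propto\ \pi_t(k)\,e^{-\eta_2\tilde M_{t,k}}\,\mathbf{1}\{\tilde M_{t,k}\le\delta+\tilde\epsilon\}.
\label{eq:family}
\end{align}
Here $\pi_t$ is the law at time $t$ of a Markov chain that is uniform on $\{0,1\}$ at time $1$.
At time $t\ge2$, it stays in its state $k$ with probability $1-\eta_1$ and otherwise moves to a uniform element of $\{k+1,\dots,t\}$.\footnote{Feng also defines the strategies through an optimization problem, which discards every path of the chain that failed an earlier screen. We verify our examples under both definitions.}

\paragraph{L2A}
Let $r_{t,j}=L_{P_t}(\theta_t^{(j)})$ and $\hat r_{t,j}=L_{P_{t,n}}(\theta_t^{(j)})$.
For a learning rate $\lambda>0$, L2A uses the weights
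\begin{align}
w_{1,j}=\frac1m,\qquad w_{t+1,j}=\frac{w_{t,j}e^{-\lambda\hat r_{t,j}}}{S_t},\qquad S_t=\sum_{j=0}^{m-1}w_{t,j}e^{-\lambda\hat r_{t,j}},
\label{eq:update}
\end{align}
and deploys $\sum_jw_{t,j}\theta_t^{(j)}$.
Its expected average risk is
\begin{align*}
R=\E\left[\frac1T\sum_{t=1}^TL_{P_t}\Big(\sum_jw_{t,j}\theta_t^{(j)}\Big)\right].
\end{align*}

\section{Risk bounds for learning-to-approve}
\label{sec:results}

\subsection{The original bound and its correction}

Define
\begin{align*}
b=\delta+\tilde\epsilon+V,\qquad K=\lambda\delta+\frac{\ln m}{T}+\frac{\lambda^2}{8n},\qquad \phi(x)=\int_0^\lambda e^{-ux}\,du.
\end{align*}
The function $\phi$ is positive, decreasing, and convex, with $\phi(0)=\lambda$ and $x\phi(x)=1-e^{-\lambda x}$.
Theorem~1 of \citet{Feng2020} asserts that Assumptions~\ref{as:drift} and~\ref{as:ucb} imply, for all $\lambda>0$ and $\tilde\epsilon\ge0$,
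\begin{align}
R\le\frac K\kappa,\qquad\text{where}\quad\kappa=(1-\alpha_1-\alpha_2)\phi(b)+\alpha_1\phi(b+z)+\alpha_2\phi(1).
\label{eq:original}
\end{align}
The constant $\kappa$ is written there as $-c(\lambda,\tilde\epsilon,z)$.
Whenever we refer to \eqref{eq:original}, we take $\kappa>0$, which is automatic if $\alpha_1+\alpha_2\le1$.

To state the correction, write $x_+=\max(x,0)$ and let
\begin{align*}
g(x)=x\,\big(\phi(b)-\phi(x)\big)_+,\qquad \gamma=\alpha_1z(b+z)+\alpha_2(1-b)_+.
\end{align*}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:drift} and~\ref{as:ucb}, for all $\lambda>0$ and $\tilde\epsilon\ge0$,
\begin{align}
R\le\frac{1-e^{-K}+\alpha_1g(b+z)+\alpha_2g(1)}{\phi(b)}.
\label{eq:main}
\end{align}
If $\gamma\le\delta^2$, the right-hand side is at most $K/\phi(b)$.
The original bound \eqref{eq:original} holds whenever $\gamma\le\delta^2$ or $b\ge1$.
\end{theorem}

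The two bounds charge for confidence failures differently.
In \eqref{eq:original} a failure slightly changes a multiplicative constant, whereas in \eqref{eq:main} it has an additive cost.
When $\gamma\le\delta^2$, this cost fits within the gap between $1-e^{-K}$ and $K$.
The resulting bound $K/\phi(b)$ is what \eqref{eq:original} would give if the confidence bounds never failed.
Since it does not involve $(\alpha_1,\alpha_2,z)$, checking $\gamma\le\delta^2$ for one triple that satisfies Assumption~\ref{as:ucb} establishes \eqref{eq:original} for all such triples.

\subsection{Why an extra condition is needed}

The gap in the original proof is in Appendix~C of \citet{Feng2020}, at the inequality that introduces the constant $c_t$.
If $r_{t,j}\le B_t$ for all $j$, then
\begin{align*}
-\ln\sum_jw_{t,j}e^{-\lambda r_{t,j}}\ \ge\ \phi(B_t)\sum_jw_{t,j}r_{t,j}.
\end{align*}
That proof takes $B_t$ to be random, rounded up to one of $b$, $b+z$, and $1$, and bounds the expectation of the product on the right from below by the product of the expectations.
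But a false approval makes the first factor small and the second large at the same time.
The next result shows that no other argument can close this gap.

\begin{theorem}
\label{thm:counter}
The bound \eqref{eq:original} can fail under Assumptions~\ref{as:drift} and~\ref{as:ucb}, even with IID data, $m=2$, and strategy $1$ of the form \eqref{eq:family}.
\begin{enumerate}
\item[(a)] There is such an instance with $T=2$, $R>0.0077$, and $0<K/\kappa<0.0041$.
\item[(b)] For every $\lambda>0$ and every
\[
C>C(\lambda):=\frac{\lambda^2}{2\ln\cosh(\lambda/2)},
\]
there is such an instance with learning rate $\lambda$, $\gamma\le C\delta^2$, and $R>K/\kappa>0$.
\end{enumerate}
\end{theorem}

Part (a) uses an ordinary Student confidence bound and a large learning rate.
Part (b) uses artificial confidence bounds, which Assumption~\ref{as:ucb} permits, and shows that restricting the learning rate does not rescue the original statement.
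Because $C(\lambda)\to4$ as $\lambda\to0$, the condition $\gamma\le\delta^2$ in Theorem~\ref{thm:main} cannot be relaxed to $\gamma\le C\delta^2$ for any constant $C>4$.

\section{Numerical comparison}
\label{sec:numbers}

The simulations in \citet{Feng2020} use $T=50$, $n=75$, $\alpha_1=0.1$, $V=\delta$, $\tilde\epsilon=0.12\delta$, up to $m=12$ strategies, and $\lambda=1.6$ on average.
We take these values and choose, for illustration, $\delta=0.25$, $z=0.4$, and $\alpha_2=0.01$.
Then $\gamma=0.0419<\delta^2=0.0625$, so the original bound is valid.
The corrected bound is smaller.

\begin{center}
\begin{tabular}{lc}
Bound on $R$ & Value\\
\toprule
$K/\phi(1)$, which ignores screening & 0.569\\
$K/\kappa$, the original bound \eqref{eq:original} & 0.432\\
$K/\phi(b)$ & 0.421\\
The corrected bound \eqref{eq:main} & 0.362
\end{tabular}
\end{center}

\section{Discussion}

Our analysis supports the main message of \citet{Feng2020}: an abstention option, combined with screening, controls the average risk under bounded drift.
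L2A itself needs no change.
The formula used to certify a learning rate does need care, since a rare approval of a very poor model can be costly relative to a small $\delta$.
One can either check $\gamma\le\delta^2$ and keep the original formula, or use \eqref{eq:main}, which needs no check.
The best universal constant in this condition lies between $1$ and $4$, and we have not determined it.

\appendix

\section{Proof for Theorem~\ref{thm:main}}
\label{sec:proof}

We use Hoeffding's lemma \citep{Hoeffding1963}: a random variable $\xi\in[0,1]$ satisfies $\E e^{s\xi}\le e^{s\E\xi+s^2/8}$ for every real $s$.

\begin{proof}
After running L2A, draw a pair $(t,j)$ with probability $w_{t,j}/T$ and let $Z=r_{t,j}\in[0,1]$.
Thus $\E f(Z)=\frac1T\sum_{t,j}\E[w_{t,j}f(r_{t,j})]$ for every bounded measurable $f$.

\paragraph{Mean and tails}
The map $\theta\mapsto L_Q(\theta)$ is convex.
Indeed, if $\theta=\sum_jw_j\theta^{(j)}$ and $\theta_0<1$, the ensemble of $\theta$ is the average of the ensembles of the $\theta^{(j)}$ with weights $w_j(1-\theta^{(j)}_0)/(1-\theta_0)$, and $\ell$ is convex; the case $\theta_0=1$ is immediate.
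It follows that $R\le\E Z$, and that $r_{t,j}$ is at most the largest current risk of a model that passes the screen.
By Assumption~\ref{as:drift}, such a model $G_k$ has current risk at most $\tilde M_{t,k}+D_t+V\le b+D_t$ if $k\ge1$, while $G_0$ has risk $\delta\le b$.
Hence $r_{t,j}\le b+(D_t)_+$ for all $j$, and Assumption~\ref{as:ucb} gives
\begin{align}
\Pr(Z>b)\le\alpha_1,\qquad\Pr(Z>b+z)\le\alpha_2.
\label{eq:tails}
\end{align}

\paragraph{One exponential moment}
Since $\hat r_{t,0}=\delta$, the update \eqref{eq:update} gives $1\ge w_{T+1,0}=e^{-\lambda\delta T}/(mS_1\cdots S_T)$.
By the arithmetic--geometric mean inequality,
\begin{align*}
\frac1T\sum_{t,j}w_{t,j}e^{-\lambda\hat r_{t,j}}=\frac1T\sum_tS_t\ \ge\ e^{-\lambda\delta}m^{-1/T}.
\end{align*}
Given $\mathcal{H}_t$, the weight $w_{t,j}$ is fixed and $\hat r_{t,j}$ is an average of $n$ independent variables in $[0,1]$ with mean $r_{t,j}$.
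Hoeffding's lemma with $s=-\lambda/n$ gives $\E[e^{-\lambda\hat r_{t,j}}\mid\mathcal{H}_t]\le e^{-\lambda r_{t,j}+\lambda^2/(8n)}$.
Taking expectations in the last display yields $\E e^{-\lambda Z}\ge e^{-K}$, that is,
\begin{align}
\E[Z\phi(Z)]\le1-e^{-K}.
\label{eq:moment}
\end{align}

\paragraph{One pointwise inequality}
The function $g$ is nondecreasing on $[0,\infty)$ and vanishes on $[0,b]$, so
\begin{align*}
\phi(b)Z\ \le\ Z\phi(Z)+g(Z)\ \le\ Z\phi(Z)+g(b+z)\mathbf{1}\{Z>b\}+g(1)\mathbf{1}\{Z>b+z\}.
\end{align*}
Taking expectations and using $R\le\E Z$, \eqref{eq:tails}, and \eqref{eq:moment} proves \eqref{eq:main}.

\paragraph{Recovering the original bound}
Let $\rho=(\phi(0)-\phi(\delta))/\delta>0$.
Since $\phi$ is convex and $b\ge\delta$, we have $\phi(b)-\phi(x)\le\rho(x-b)$ for $x\ge b$, so $g(x)\le\rho x(x-b)_+$.
If $\gamma\le\delta^2$, then
\begin{align*}
\alpha_1g(b+z)+\alpha_2g(1)\ \le\ \rho\gamma\ \le\ \rho\delta^2=\lambda\delta-1+e^{-\lambda\delta}\ \le\ K-1+e^{-K},
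\end{align*}
because $K\ge\lambda\delta$ and $u+e^{-u}$ is increasing for $u\ge0$.
The right-hand side of \eqref{eq:main} is therefore at most $K/\phi(b)$.

Finally, $\kappa\le(1-\alpha_2)\phi(b)+\alpha_2\phi(1)\le\phi(\min(b,1))$.
If $b<1$ and $\gamma\le\delta^2$, this gives $\kappa R\le\phi(b)R\le K$.
If $b\ge1$, it gives $\kappa R\le\phi(1)\E Z\le\E[Z\phi(Z)]\le K$ by \eqref{eq:moment}.
\end{proof}

\section{Proof for Theorem~\ref{thm:counter}}
\label{sec:counter}

Both examples have labels in $\{0,1\}$, predictions in $[0,1]$, and loss $\ell(\hat y,y)=|\hat y-y|$.
The population never changes, so Assumption~\ref{as:drift} holds for every $V>0$ and every $W$.

\begin{proof}[Proof of part (a)]
Take
\[
T=m=2,\qquad n=10^5,\qquad\lambda=200,\qquad\delta=V=10^{-3},\qquad\tilde\epsilon=0.
\]
Let $Y$ be a fair coin and let $G_1=G_2\equiv0$, so both models have risk $1/2$.
Use the trivial bounds $\tilde M_{1,1}=\tilde M_{2,1}=1$ for $G_1$.
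Validate $G_2$ on the first four observations of batch $1$ with the one-sided $95\%$ Student bound $\tilde M_{2,2}=\bar y+qs/2$.
Here $\bar y$ and $s$ are the sample mean and standard deviation of the four losses, and $q\approx2.35$.

Let $A$ be the event that all four losses are zero, so $\Pr(A)=1/16$.
On $A$ we have $\tilde M_{2,2}=0$.
Off $A$ we have $\tilde M_{2,2}>1/2$: one nonzero loss gives $(1+q)/4$, two give $\bar y=1/2$ and $s>0$, and more give $\bar y>1/2$.
Thus $D_1<0$, while $D_2=1/2$ on $A$ and $D_2<0$ otherwise.
Assumption~\ref{as:ucb} holds with $\alpha_1=0.1$, $z=0.6$, and $\alpha_2=0$.
We get
\[
K=0.2+\frac{\ln2}{2}+0.05<0.6,\qquad\kappa\ge0.9\cdot\frac{1-e^{-0.4}}{0.002}>148,\qquad\frac K\kappa<0.0041.
\]

Let strategy $1$ have hyperparameters $(0.5,10^4,0)$, which is Feng's repeated T-test strategy.
Both strategies abstain at time $1$, so $w_{2,1}=1/2$.
Since $\pi_2=(1/4,3/8,3/8)$, on $A$ strategy $1$ gives $G_2$ odds of $\frac32e^{10}$ to one against $G_0$ at time $2$, and gives $G_1$ no weight.
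(If paths through $G_1$ are discarded, the odds are $\frac12e^{10}$ to one.)
Either way, its weight on $G_2$ exceeds $0.99$.
On $A$, the risk of L2A at time $2$ is then at least $\frac12\cdot0.99\cdot\frac12=0.2475$, and
\[
R\ge\frac12\cdot\frac1{16}\cdot0.2475>0.0077.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Fix $\lambda$ and $C>C(\lambda)$.
For a large integer $d\ge C$, take
\[
\delta=1/d,\qquad V=\tilde\epsilon=\delta^2,\qquad N=\lceil d^2/C\rceil,\qquad T=dN,\qquad n=d^3.
\]
Let $X$ be uniform on $\{1,\dots,N\}$ and $Y\equiv0$.
The developer proposes constant models $G_t\equiv x_t$, whose true and empirical risks both equal $x_t$.
Let $U$ be the first covariate in batch $1$.
Set $x_t=\delta$ for $t\le U$, and from time $U+1$ onward repeat the block
\[
1,\ \underbrace{0,\dots,0}_{d-1},\ \underbrace{\delta,\dots,\delta}_{N-d}.
\]
This rule uses only past data, because $x_1=\delta$ whatever the value of $U$.

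Set $\tilde M_{t,t}=\delta+\tilde\epsilon$ and $\tilde M_{t,k}=2$ for $1\le k<t$.
Then $D_t\ge0$ requires $x_t=1$, which requires $U\equiv t-1\pmod N$.
So Assumption~\ref{as:ucb} holds with $z=0$ and $\alpha_1=\alpha_2=1/N$, and $\gamma\le1/N\le C\delta^2$.
As $d\to\infty$, we have $K=\lambda\delta+O(\delta^3)$ and $\kappa=\lambda-\lambda^2\delta/2+O(\delta^2)$.
Hence $\kappa>0$ for large $d$, and
\begin{align}
\frac K\kappa=\delta+\frac\lambda2\delta^2+O(\delta^3).
\label{eq:claimed}
\end{align}

Let strategy $1$ have hyperparameters $(1,0,0)$.
At time $1$, it mixes two models with loss $\delta$.
At each time $t\ge2$, only $G_0$ and $G_t$ pass the screen, and the chain has left state $0$.
The path $(1,2,\dots,t)$ has positive probability and passes every screen, so the strategy deploys $G_t$ under either definition.
Its risk is therefore always $x_t$.
The risk of L2A at time $t$ is $\delta+w_{t,1}(x_t-\delta)$, where
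\[
w_{t,1}=\Big(1+\exp\Big\{\lambda\sum_{s<t}(x_s-\delta)\Big\}\Big)^{-1}.
\]
Each block has mean $\delta$, so $w_{t,1}=1/2$ at the start of every block.
Over one block, the total risk of L2A in excess of $\delta$ is
\[
\Delta=\frac{1-\delta}{2}-\delta\sum_{i=1}^{d-1}\frac1{1+e^{\lambda i\delta}}=\frac\delta2\sum_{i=1}^{d-1}\tanh\frac{\lambda i\delta}{2}.
\]
This is a positive Riemann sum, and it converges to $\frac12\int_0^1\tanh(\lambda u/2)\,du=\lambda^{-1}\ln\cosh(\lambda/2)$.
At least $d-1$ blocks are completed by time $T$.
An unfinished block contributes a nonnegative excess, because the terms omitted from $\Delta$ are nonpositive.
Consequently,
\[
R\ \ge\ \delta+\frac{(d-1)\Delta}{dN}=\delta+\left(\frac C\lambda\ln\cosh\frac\lambda2+o(1)\right)\delta^2.
\]
Since $C>C(\lambda)$, this exceeds \eqref{eq:claimed} for all large $d$.
\end{proof}

\end{document}
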